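\documentclass[12pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[round]{natbib}

\newcommand{\R}{\mathbb R}
\newcommand{\N}{\mathbb N}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\begin{document}

\title{\bfseries Depth Patterns and a Short Proof of their Consistency}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Depth patterns rank consecutive values of a multivariate time series by their
halfspace depth. The main theorem of Betken and Schnurr states that their
relative frequencies remain consistent when the reference distribution is
estimated from an ergodic sample, provided that the size of this sample grows
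along a suitable random sequence. We prove this theorem from Birkhoff's ergodic
theorem and the compactness of the unit sphere. The argument takes about a page,
covers every dimension and every reference distribution, and quotes no uniform
law of large numbers. It also removes the random sequence: the two sample sizes
may tend to infinity in any way.
\end{abstract}

\section{Introduction}

An ordinal pattern records how a few consecutive values of a real time series
are ranked; see \citet{BP}. Points in $\R^d$ have no natural ranking, but they
can be ranked by how central they are for a reference distribution $Q$.
Measuring centrality by the halfspace depth of \citet{Tukey} leads to the
\emph{depth patterns} of \citet{BS}.

In their application the time series is the track of an animal, and a pattern
tells whether the animal approaches or leaves the center of a region. In such a
situation $Q$ is usually unknown. The patterns of $n$ positions are then computed
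from the empirical distribution of $m$ reference observations, which may be the
positions themselves. Do the resulting frequencies still converge to the true
pattern probabilities?

Theorem 4.1 of \citet{BS}, which the authors designate as their main result,
says that they do if $m=m_n$ is chosen depending on the realization. Their first
proof rests on the theory of ideal uniformity classes of \citet{EPS}. Their
second proof avoids this theory at the price of several pages of computations in
polar coordinates, and it is restricted to $d=2$.

We replace both by one observation. When a halfspace is tilted slightly, a point
can change sides only if it lies in a thin wedge or on the original boundary. The
wedge, with that boundary removed, has small probability under any distribution.
The boundary has lower dimension and is handled by induction.

Section \ref{sec:background} contains the definitions and reviews earlier
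proofs. Section \ref{sec:main} states and proves the theorem, and Section
\ref{sec:discussion} compares the arguments.

\section{Mathematical and historical background}\label{sec:background}

We use the notation of \citet{BS}. Throughout, $Q$ is an arbitrary Borel
probability measure on $\R^d$, and the order $p\geq 2$ is fixed. (For $p=1$ there
is only one pattern and nothing to prove.)

\begin{definition}
The \emph{halfspace depth} of $x\in\R^d$ is
\[
D_Q(x):=\inf_{\|\varphi\|=1}Q\big(\{z\in\R^d:(z-x)^\top\varphi\geq0\}\big).
\]
The \emph{depth pattern} $\Pi_Q(x_1,\ldots,x_p)$ is the vector whose $i$-th entry
is $\#\{j:D_Q(x_j)\geq D_Q(x_i)\}$.
\end{definition}

For fixed $\varphi$ the map $t\mapsto Q(\{z:z^\top\varphi\geq t\})$ is
nonincreasing and left continuous. Hence $D_Q$ is an infimum of upper
semicontinuous functions, and so it is Borel measurable.

Let $X=(X_j)_{j\in\N}$ and $Y=(Y_j)_{j\in\N}$ be stationary $\R^d$-valued time
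series on one probability space $(\Omega,\mathcal F,P)$, where $Y_1$ has
distribution $Q$. Nothing is assumed about the dependence between $X$ and $Y$.
With $Q^{(m)}:=\frac1m\sum_{j=1}^m\delta_{Y_j}$, the probability of a pattern
$\pi$ and its estimator are
\begin{align*}
p_Q(\pi)&:=P\big(\Pi_Q(X_1,\ldots,X_p)=\pi\big),\\
\hat q_{n,m,Q}(\pi)&:=\frac1{n-p+1}\sum_{i=1}^{n-p+1}
1_{\{\Pi_{Q^{(m)}}(X_i,\ldots,X_{i+p-1})=\pi\}}.
\end{align*}
We write $\hat p_{n,Q}(\pi)$ for the same average with $\Pi_Q$ in place of
$\Pi_{Q^{(m)}}$.

\begin{definition}
$Q$ \emph{separates $X$ by depth} if $P(D_Q(X_j)=D_Q(X_k))=0$ whenever $j\neq k$.
\end{definition}

The only limit theorem we quote is Birkhoff's ergodic theorem
\citep[Chapter 1]{CFS}, in the following form. If $(Z_j)_{j\in\N}$ is stationary
and ergodic with values in $\R^d$, and $B\subset(\R^d)^r$ is a fixed Borel set,
then
\begin{equation}\label{eq:birkhoff}
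\frac1N\sum_{i=1}^N1_B(Z_i,\ldots,Z_{i+r-1})\longrightarrow
P\big((Z_1,\ldots,Z_r)\in B\big)\quad\text{a.s.}
\end{equation}
Here and below, ``a.s.'' means outside a set of probability zero, so the
measurability of suprema plays no role.

The difficulty in the theorem is the convergence of $D_{Q^{(m)}}$ to $D_Q$. As in
\citet{DG}, it follows once $Q^{(m)}$ converges to $Q$ uniformly over halfspaces.
This uniform law is known, and it has been approached in several ways.

\begin{enumerate}
\item It goes back to work on the Glivenko--Cantelli theorem by \citet{W54,W60}
and \citet{Rao}. \citet{EPS} obtain it within a theory of uniformity classes of
convex sets. Their Theorem 1 and Example 11 are the results invoked by
\citet{BS}.
\item For independent observations it follows from the theorem of \citet{VC},
whose symmetrization argument is not available for general ergodic time series.
\citet{ANa,ANb} treat countable VC classes under ergodic sampling by means of
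measure isomorphisms and an iterated construction of splitting sets. A further
generalization, based on weak compactness in $L^2$, is due to \citet{vH}.
\item Appendix B of \citet{BS} treats the halfplanes through one fixed point of
$\R^2$. It writes them as differences of circular sectors and uses that lines are
$Q$-null sets.
\end{enumerate}

Our argument is closest to the first group. To our knowledge, the idea of treating
mass on hyperplanes by passing to lower dimensions originates there, and we do
not claim it. Covering a compact parameter set by finitely many neighborhoods is
a standard device, familiar from \citet{Wald}. Our contribution is to reduce the
uniform law to the single estimate \eqref{eq:key} below, and to draw a stronger
conclusion for depth patterns.

\section{Depth patterns based on an estimated reference distribution}
\label{sec:main}

We begin with the theorem. The convergence of the empirical depth, which its
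proof uses, is established afterwards in Proposition \ref{prop:depth}.

\begin{theorem}\label{thm:main}
Let each of $X$ and $Y$ be stationary and ergodic, and let the marginal
distribution $Q$ of $Y$ separate $X$ by depth. Then, almost surely, for every
pattern $\pi$,
\[
\hat q_{n,m,Q}(\pi)\longrightarrow p_Q(\pi)\qquad\text{as }\min(n,m)\to\infty .
\]
\end{theorem}

Thus, for almost every $\omega$, we have $\hat q_{n,m_n,Q}(\pi)\to p_Q(\pi)$ along
\emph{every} sequence $m_n\to\infty$. Theorem 4.1 of \citet{BS} asserts, under
the same hypotheses, that one such sequence exists.

\begin{proof}
Denote the smallest depth gap in the $i$-th window by
\[
G_i:=\min_{i\leq j<k\leq i+p-1}|D_Q(X_j)-D_Q(X_k)|,
\]
and let $\varepsilon>0$. By Proposition \ref{prop:depth}, almost surely there is
an $m_0$ such that $\sup_x|D_{Q^{(m)}}(x)-D_Q(x)|\leq\varepsilon/2$ for all
$m\geq m_0$. Errors of this size preserve the strict order of two depths that
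differ by more than $\varepsilon$. So every window with $G_i>\varepsilon$ has the
same pattern under $Q^{(m)}$ as under $Q$. For all $m\geq m_0$ and $n\geq p$ it
follows that
\[
|\hat q_{n,m,Q}(\pi)-p_Q(\pi)|\leq|\hat p_{n,Q}(\pi)-p_Q(\pi)|
+\frac1{n-p+1}\sum_{i=1}^{n-p+1}1_{\{G_i\leq\varepsilon\}}.
\]
The right-hand side does not involve $m$. By \eqref{eq:birkhoff} it converges
a.s.\ to $P(G_1\leq\varepsilon)$ as $n\to\infty$. As $\varepsilon$ runs through
$1,\frac12,\frac13,\ldots$, this limit decreases to $P(G_1=0)$, which is zero by
separation. Since there are finitely many patterns, only countably many null sets
have been discarded.
\end{proof}

\begin{remark}
The distinction between windows with small and large gaps is borrowed from Lemma
3.9 of \citet{BS}, where it serves to prove a central limit theorem for known $Q$.
For their Theorem 4.1 they instead make \emph{all} windows receive the correct
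pattern, and this ties $m$ to $n$. For consistency it is enough that most windows
do.
\end{remark}

\begin{proposition}\label{prop:depth}
If $Y$ is stationary and ergodic with marginal distribution $Q$, then
$\sup_{x\in\R^d}|D_{Q^{(m)}}(x)-D_Q(x)|\to0$ a.s.
\end{proposition}

\begin{proof}
Identify $\R^d$ with $\R^d\times\{1\}$, so that $Q$, $Q^{(m)}$ and
$\nu_m:=Q^{(m)}-Q$ are defined on $\R^{d+1}$. For a vector $v$ and a linear
subspace $L$ of $\R^{d+1}$ put
\[
H_v:=\{z\in\R^{d+1}:v^\top z>0\},\qquad
\Delta_m(L):=\sup_{v\in\R^{d+1}}|\nu_m(L\cap H_v)|.
\]
The halfspace $\{z\in\R^d:(z-x)^\top\varphi\geq0\}$ is the complement in
$\R^d\times\{1\}$ of $H_v$ with $v=(-\varphi,x^\top\varphi)$. Hence
$|D_{Q^{(m)}}(x)-D_Q(x)|\leq\Delta_m(\R^{d+1})$ for all $x$. We show by induction
on $\dim L$ that, for each fixed $L$,
\[
\Delta_m(L)\longrightarrow0\quad\text{a.s.}
\]

If $L=\{0\}$, all the sets $L\cap H_v$ are empty. Let $\dim L\geq1$. Projecting
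$v$ orthogonally onto $L$, or multiplying it by a positive number, does not change
$L\cap H_v$. Since $H_0=\emptyset$, it suffices to take the supremum over the unit
sphere $S$ of $L$.

Fix $\varepsilon>0$ and $u\in S$. The wedge
\[
W:=\{z\in\R^{d+1}:0<|u^\top z|\leq\delta\|z\|\}
\]
decreases to the empty set as $\delta\downarrow0$, so we can choose
$\delta=\delta_u>0$ with $Q(W)\leq\varepsilon$. Let $\|v-u\|<\delta$ and
$z\notin W$. Then either $z\in u^\perp$, or
$|u^\top z|>\delta\|z\|\geq|(v-u)^\top z|$, in which case $v^\top z$ has the same
sign as $u^\top z$. Thus, outside $W$, the set $H_v$ coincides with the disjoint
union of $H_u$ and $u^\perp\cap H_v$. Intersecting with $L$ and applying $Q^{(m)}$
and $Q$, we obtain
\begin{equation}\label{eq:key}
|\nu_m(L\cap H_v)|\leq|\nu_m(L\cap H_u)|+\Delta_m(L\cap u^\perp)+Q^{(m)}(W)+Q(W).
\end{equation}
The right-hand side does not involve $v$. Almost surely, its first term tends to
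$0$ by \eqref{eq:birkhoff}, its second term tends to $0$ by the induction
hypothesis, and its third term tends to $Q(W)$ by \eqref{eq:birkhoff}. So its limit
is at most $2\varepsilon$.

Finitely many of the balls $\{v:\|v-u\|<\delta_u\}$, $u\in S$, cover the compact
set $S$, and their choice does not depend on $\omega$. Therefore
$\limsup_m\Delta_m(L)\leq2\varepsilon$ a.s. Taking
$\varepsilon=1,\frac12,\frac13,\ldots$ completes the induction.
\end{proof}

The proof of Theorem \ref{thm:main} is now complete. The term
$\Delta_m(L\cap u^\perp)$ in \eqref{eq:key} accounts for mass on hyperplanes. The
next example shows that the hypotheses of the theorem allow such mass, and that
weak convergence of the reference measures is then not enough.

\begin{example}\label{ex:diagonal}
Let $Q$ be uniform on the diagonal $\{(t,t):0\leq t\leq1\}$, and let $X=Y$ be an
i.i.d.\ sequence with this distribution. Since $D_Q((t,t))=\min(t,1-t)$, the
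measure $Q$ separates $X$ by depth. Its distribution function is continuous,
although one line carries all the mass. The translates of $Q$ by $(0,1/m)$
converge weakly to $Q$, yet each of them gives depth $0$ to every observation.
\end{example}

\section{Discussion}\label{sec:discussion}

Both proofs in \citet{BS} pass from distribution functions to weak convergence,
and from there to single halfspaces by the Portmanteau theorem. Uniformity is then
obtained either from \citet{EPS} or from the planar computation. The Portmanteau
step takes hyperplanes to be $Q$-null sets, which by Example \ref{ex:diagonal}
does not follow from the hypotheses. In their first proof this is easily repaired
by applying \eqref{eq:birkhoff} to the halfspace itself, but the appeal to
uniformity classes remains.

In the present proof, inequality \eqref{eq:key} replaces all of these steps. It
needs no weak convergence, no decomposition or regularity of $Q$, and no
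combinatorics of VC classes. It is the same in every dimension.

The stronger conclusion also matters in practice, since a sequence $m_n$ that
depends on the realization and on the unknown $Q$ is not available to the
statistician. Theorem \ref{thm:main} permits $Y=X$ and $m=n$, so that a single
track can serve both as data and as reference sample. We have not considered the
central limit theorem for known $Q$ \citep[Theorem 3.6]{BS}, which is a separate
result under mixing assumptions.

\end{document}
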